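# Maximum Correntropy Criterion Regression models with tending-to-zero scale parameters and rounded responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The learning theory of maximum correntropy criterion regression (MCCR) with tending-to-zero scale parameters assumes that the responses are observed exactly. This paper determines what MCCR learns when they are rounded to a grid of width $\Delta$. Even if $\Delta\to0$, Gaussian kernel MCCR has a sharp threshold in the ratio of $\Delta$ to the scale parameter $\sigma$, given by a theta function. Below the threshold it learns the regression function, and above it the estimate collapses to a constant. On Hölder, Lipschitz and Sobolev balls, rounding acts in the limit as no penalty, a total variation penalty and an $\ell_0$ gradient penalty, respectively. For smooth noises and $\Delta\le\sigma$, it adds the term $\min\{q,q^2/\Delta^2\}$, $q=e^{-\pi^2\sigma^2/\Delta^2}$, to the learning rate, and this term is sharp.

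## 1. Introduction

Robust regression models are usually judged by their resistance to outliers and heavy-tailed noises. MCCR obtains this resistance from the bounded loss $\sigma^2(1-e^{-t^2/\sigma^2})$. Its convergence rates for fixed or growing $\sigma$ were established in Feng et al. (2015), Feng and Ying (2020) and Lv and Fan (2021). For $\sigma\to0$, Feng et al. (2020) related the model to modal regression. Jing and Yang (2021) obtained the rate $n^{-\frac{8\theta+2}{2+s}}$ for $\sigma=n^\theta$, $\theta\in(-\frac14,0)$, where $s$ measures the complexity of the hypothesis space, and they recommended small scales for their robustness. Both analyses of small scales require the response to have a density. A recorded response, however, has finitely many digits.

Rounding has been studied for other models. Its effect on moments and least squares is reviewed in Schneeweiss et al. (2010). Hampel (1974) measured its effect by the local shift sensitivity, and Fasano et al. (2012) proved the weak continuity of regression M-functionals with fixed tuning. It is also known that high breakdown estimators follow exact fits (Rousseeuw and Leroy, 1987) and can be unstable under small shifts of the data (Hettmansperger and Sheather, 1992). To our knowledge, the joint limit of a vanishing scale and a vanishing rounding unit has not been studied for MCCR or modal regression.

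There are three reasons to study it. First, a tending-to-zero scale eventually reaches any fixed precision of the data, so one needs to know how the precision must improve with $n$. Second, the answer separates MCCR from its usual competitors. Rounding changes a Huber risk with fixed tuning by only $O(\Delta)$, and it moves least squares fitted values over a convex class by at most $\Delta/2$ in the empirical norm. We show that it can move MCCR by a fixed amount while $\Delta\to0$. Last, the answer depends on the hypothesis space in an unexpected direction: rough spaces are safe and smooth ones are not.

The reason is that a function is rewarded for staying on the grid, and a smooth function can do so only where it is flat. To make this precise we borrow ideas from the $\Gamma$-convergence of functionals with oscillating potentials (Modica and Mortola, 1977; Buttazzo and Dal Maso, 1978). Section 2 defines the models. Section 3 states and proves the results. Section 4 gives examples and Section 5 concludes.

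## 2. Definition of MCCR with rounded responses

Let $Y=f^*(X)+\varepsilon$, where $X$ has distribution $\rho_{\mathcal X}$ on $\mathcal X=[0,1]^d$. We observe $n$ independent copies $z=\{(x_i,\tilde y_i)\}_{i=1}^n$ of $(X,\tilde Y)$, where $\tilde Y$ is the point of $\Delta\mathbb Z$ nearest to $Y$. Put $l_\sigma(t)=\sigma^2(1-e^{-t^2/\sigma^2})$. For a compact set $\mathcal H\subset C(\mathcal X)$, the MCCR estimator is
$$f_z\in\arg\min_{f\in\mathcal H}\frac1n\sum_{i=1}^n l_\sigma(\tilde y_i-f(x_i)).\tag{1}$$

The experiments of Jing and Yang (2021) use a regularized version. Let $\mathcal H_{\mathcal K}$ be the reproducing kernel Hilbert space of $\mathcal K(x,x')=e^{-\|x-x'\|^2/h^2}$, with $h>0$ fixed. Then $f_{z,\lambda}=g+b_0$, where $(g,b_0)\in\mathcal H_{\mathcal K}\times\mathbb R$ minimizes
$$\frac1n\sum_{i=1}^n l_\sigma(\tilde y_i-g(x_i)-b_0)+\lambda\|g\|_{\mathcal K}^2.\tag{2}$$

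Our results hold for any choice of global minimizers. Throughout, $\sigma=n^\theta$ with $\theta\in(-\frac14,0)$, the unit $\Delta$ may depend on $n$, and $\kappa_n=\Delta/\sigma$.

## 3. MCCR with rounded responses

### 3.1 Definitions and assumptions

We write $\|\cdot\|$ for the $L^2_{\rho_{\mathcal X}}$ norm. The notation $a_1\lesssim a_2$ means $a_1\le Ca_2$ with $C$ independent of $n$ and $\Delta$. The number $\mathcal N_2(\mathcal H,\eta)$ is the supremum, over all empirical measures, of the $L^2$ covering number of $\mathcal H$ at radius $\eta$.

**Definition 1 (Grid factor).** For $0<\kappa<\infty$, let
$$\omega(\kappa)=\Big(1+2\sum_{j\ge1}e^{-\pi^2j^2/\kappa^2}\Big)^{-1},$$
and let $\omega(0)=1$, $\omega(\infty)=0$. This function is continuous and strictly decreasing on $[0,\infty]$.

**Definition 2 (Three hypothesis spaces).** For $M,R>0$, we consider the following spaces, each with a function $\phi_f$.

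- **(H)** $d=1$, $\|f\|_\infty\le M$ and $|f(x)-f(x')|\le R|x-x'|^\beta$, where $\frac12<\beta<1$. Here $\phi_f=0$.
- **(L)** $d=1$, $\|f\|_\infty\le M$ and $|f(x)-f(x')|\le R|x-x'|$. Here $\phi_f=|f'|/R$.
- **(S)** $\|f\|_{H^m}^2=\sum_{j=0}^m\int|\nabla^jf|^2dx\le R^2$, for an integer $m\ge2$ with $m>d/2$. Here $\phi_f=\mathbf 1\{\nabla f\ne0\}$.

**Assumption 1.** The function $f^*$ is continuous, and $\rho_{\mathcal X}$ has a continuous positive density $p_X$. The conditional noise density $p_{\varepsilon|x}(t)$ is uniformly continuous in $(x,t)$, and $p_{\varepsilon|x}(t)<p_{\varepsilon|x}(0)$ for $t\ne0$.

**Assumption 2 (Complexity).** For some $c>0$ and $0<s<2$, $\log\mathcal N_2(\mathcal H,\eta)\le c\eta^{-s}$ for all $\eta>0$.

**Assumption 3 (Smooth noise).** The noise is independent of $X$, and its density $p$ has a Fourier transform with $0<\hat p(\xi)\le C_0e^{-c_0|\xi|^\alpha}$ for some $C_0,c_0,\alpha>0$.

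Finite mixtures of centered Gaussian, Cauchy and other symmetric stable laws satisfy the noise conditions of Assumptions 1 and 3. Assumption 1 also allows Laplace, skewed and heteroscedastic noises. The spaces (H), (L) and (S) satisfy Assumption 2 with $s=1/\beta$, $1$ and $d/m$ (van der Vaart and Wellner, 1996, Theorem 2.7.1; Birman and Solomjak, 1967).

A uniformly continuous density vanishes at infinity. Hence, under Assumption 1, the joint density $G(x,y)=p_X(x)p_{\varepsilon|x}(y-f^*(x))$ is continuous and tends to zero as $|y|\to\infty$, uniformly in $x$. Put
$$I(f)=\int_{\mathcal X}G(x,f(x))\,dx,\qquad I^*=I(f^*)=\int p_{\varepsilon|x}(0)\,d\rho_{\mathcal X}.$$
Then $f^*$ is the only continuous maximizer of $I$. At a constant function $y$, the value of $I$ is the marginal density $p_Y(y)$.

### 3.2 Theoretical results on thresholds and convergence rates

We give four theorems. The first concerns the regularized model (2).

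**Theorem 1.** *Suppose that Assumption 1 holds and $f^*$ is not constant. Define $\kappa^*\in(0,\infty)$ by*
$$\omega(\kappa^*)=\frac{\max_y p_Y(y)}{I^*}.$$
*Let $\lambda\in[n^{-A},\lambda_n]$ be chosen in any way, possibly from the data, where $A>0$ is fixed and $\lambda_n=o(\sigma^3)$. The following limits hold in probability.*

*(i) If $\kappa_n\to\kappa<\kappa^*$, then $\int\min\{1,|f_{z,\lambda}-f^*|^2\}\,d\rho_{\mathcal X}\to0$.*

*(ii) If $\Delta\to0$ and $\kappa_n\to\kappa\in(\kappa^*,\infty]$, then $\min_y\|f_{z,\lambda}-y\|_\infty\to0$, where $y$ ranges over the global maximizers of $p_Y$.*

*(iii) If $\Delta$ is fixed, the conclusion of (ii) holds with $y$ ranging over the most probable values of $\tilde Y$.*

Theorem 1 shows that, above the threshold, a vanishing perturbation of the responses makes MCCR ignore $X$ altogether. Selecting $\lambda$ from the stated range by cross validation cannot prevent this. The next two theorems concern model (1), in which a part of the estimate can become flat.

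**Theorem 2.** *Suppose that Assumption 1 holds, $\mathcal H$ is one of (H), (L), (S), $\Delta\to0$ and $\kappa_n\to\kappa\in[0,\infty]$. Then*
$$J_\kappa(f)=\int_{\mathcal X}G(x,f(x))\big[1-(1-\omega(\kappa))\,\phi_f(x)\big]\,dx$$
*attains its maximum on $\mathcal H$. The uniform distance from $f_z$ to the set of maximizers tends to zero in probability.*

In this setting, we say that MCCR is *consistent at $\kappa$* if $\|f_z-f^*\|_\infty\to0$ in probability. It *fails at $\kappa$* if $\mathbb P(\|f_z-f^*\|\ge c)\to1$ for some $c>0$.

**Theorem 3.** *In the setting of Theorem 2, let $d=1$ and $f^*\in\mathcal H$.*

*(i) On (H), MCCR is consistent at every $\kappa\in[0,\infty]$.*

*(ii) On (L), suppose that $f^*$ is not constant and $p_{\varepsilon|x}(0)-p_{\varepsilon|x}(t)=o(|t|)$ as $t\to0$, uniformly in $x$. Then MCCR fails at every $\kappa>0$.*

*(iii) On (S), suppose that $\|f^*\|_{H^m}<R$ and $(f^*)'\ne0$ almost everywhere. If the derivatives of $f^*$ of orders $1,\dots,m-1$ have a common zero in $[0,1]$, then MCCR fails at every $\kappa>0$. Otherwise there is a threshold in $(0,\infty)$ below which it is consistent and above which it fails.*

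For the cubic spline space $m=2$, a single peak of $f^*$ is therefore enough to destroy consistency at every positive ratio. The last theorem gives the cost of rounding when the ratio is small. Put
$$e_n=n^{-\frac{8\theta+2}{2+s}},\qquad q=e^{-\pi^2\sigma^2/\Delta^2},\qquad r_n=\min\{q,\ q^2/\Delta^2\}.$$

**Theorem 4.** *Suppose that Assumptions 2 and 3 hold and $\Delta\le\sigma$.*

*(i) For every $f^*\in\mathcal H$ and $0<\delta<1$, with probability at least $1-\delta$,*
$$\|f_z-f^*\|^2\lesssim e_n\log(2/\delta)+r_n,$$
*with a constant independent of $f^*$ and $\delta$.*

*(ii) Let $\rho_{\mathcal X}$ be uniform on $[0,1]$ and $\mathcal H=\{a_0+a_1x:|a_0|,|a_1|\le1\}$, which satisfies Assumption 2 for every $s$. If $\kappa_n\to0$ and $r_n/e_n\to\infty$, then there are regression functions $f_n^*\in\mathcal H$ and $c>0$ such that $\mathbb P(\|f_z-f_n^*\|^2\ge c\,r_n)\to1$.*

Theorem 4 identifies the precision needed for the rate $e_n$ of Jing and Yang (2021). Write $\varrho=\frac{8\theta+2}{2+s}$, and let $\sigma/\Delta=\gamma\sqrt{\log n}$. The rate $e_n$ holds uniformly over $f^*\in\mathcal H$ when
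$$\gamma>\frac1\pi\sqrt{\min\{\varrho,\ \varrho/2-\theta\}}.$$
When the strict inequality is reversed, this uniform rate is lost even for straight lines.

### 3.3 Proofs of Theorems 1–4

We begin with three lemmas. The first is from Wu et al. (2007); it is the case $\tau=1$ of Lemma 1 in Jing and Yang (2021).

**Lemma 1.** *Suppose that $\|g\|_\infty\le B_0$ and $\mathbb Eg^2\le c\,\mathbb Eg$ for all $g\in\mathcal F$, and that $\log\mathcal N_2(\mathcal F,\eta)\le a\eta^{-s}$ for all $\eta>0$, where $0<s<2$. For $t>0$, with probability at least $1-e^{-t}$, every $g\in\mathcal F$ satisfies*
$$\mathbb Eg-\frac1n\sum_{i=1}^ng(z_i)\le\frac12\mathbb Eg+c_s\max\{c,B_0\}^{\frac{2-s}{2+s}}\Big(\frac an\Big)^{\frac2{2+s}}+\frac{(2c+18B_0)t}{n}.$$

For the other two we need some notation. Poisson summation gives
$$\Delta\sum_{k\in\mathbb Z}e^{-(k\Delta-u)^2/\sigma^2}=\sqrt\pi\,\sigma\sum_{j\in\mathbb Z}q^{j^2}e^{2\pi iju/\Delta}.\tag{3}$$
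Let $Z$ be the value of (3) at $u=0$, let $W(u)$ be (3) divided by $Z$, and put $\omega_n=\omega(\kappa_n)$. Then
$$Z=\sqrt\pi\sigma/\omega_n\ge\max\{\Delta,\sigma\}.$$
The function $W$ has period $\Delta$ and mean $\omega_n$, takes values in $[0,1]$, and equals $1$ on the grid. Consequently $B(u)=\int_0^u(W(v)-\omega_n)\,dv$ satisfies
$$\|B\|_\infty\le\Delta\omega_n\le\sqrt\pi\sigma.\tag{4}$$
Define
$$U_z(f)=\frac1{nZ}\sum_{i=1}^ne^{-(\tilde y_i-f(x_i))^2/\sigma^2},\qquad U_n(f)=\int G(x,f(x))W(f(x))\,dx.$$
The estimator $f_z$ maximizes $U_z$. Finally, let $\mathcal P_n$ be the set of polynomials of degree at most $N=\lceil\log n/\sqrt{\log\log n}\,\rceil$.

**Lemma 2.** *Suppose that Assumption 1 holds and $\Delta\to0$. Then $\sup|U_z-U_n|\to0$ in probability, where the supremum is over $\mathcal P_n$ or over a space satisfying Assumption 2. For fixed $\Delta$, the same holds with $G$ replaced by $G_\Delta(x,y)=\Delta^{-1}\int_{-\Delta/2}^{\Delta/2}G(x,y+v)\,dv$.*

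*Proof.* With $t_k=(k\Delta-f(x))/\sigma$, we have
$$\mathbb EU_z(f)=\frac\Delta Z\int\sum_kG_\Delta(x,k\Delta)e^{-t_k^2}\,dx.$$
Let $\mu$ be the modulus of continuity of $G$ in $y$. Then $|G_\Delta-G|\le\mu(\Delta)$ and
$$|G_\Delta(x,k\Delta)-G_\Delta(x,f(x))|\le\mu(\sigma)(1+|t_k|).$$
Moreover, $(1+|t|)e^{-t^2}\le2e^{-t^2/2}$, and (3) at scale $\sqrt2\sigma$ gives $\Delta\sum_ke^{-t_k^2/2}\le\sqrt2Z$. Thus $|\mathbb EU_z(f)-U_n(f)|\le3\mu(\sigma)+\mu(\Delta)$ for every $f$. The last term is absent when $G_\Delta$ is used.

It remains to bound $U_z-\mathbb EU_z$. For a class $\mathcal F$ of $[0,1]$-valued functions, the expected uniform deviation of empirical means is at most
$$Cn^{-1/2}\int_0^1\sqrt{1+\log\mathcal N_2(\mathcal F,\eta)}\,d\eta.$$
For indicators of a class of sets of VC dimension $v$, this is $O(\sqrt{v/n})$ (van der Vaart and Wellner, 1996, Theorems 2.14.1 and 2.6.4).

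The function $e^{-t^2/\sigma^2}$ is $\sigma^{-1}$-Lipschitz. Under Assumption 2 we therefore get
$$\mathbb E\sup|U_z-\mathbb EU_z|\lesssim(n\sigma^{2+s})^{-1/2}\to0.$$
For $P\in\mathcal P_n$, the function $e^{-(y-P(x))^2/\sigma^2}$ is a mixture over $t>0$ of the functions $\mathbf 1\{y<P(x)+t\}-\mathbf 1\{y\le P(x)-t\}$. Both families of sets have VC dimension $O(N^d)$. The bound is then $O(\sigma^{-1}\sqrt{N^d/n})\to0$. ∎

**Lemma 3.** *Let $\Psi$ be continuous on $\mathcal X\times\mathbb R$ and vanish at infinity. Uniformly over $P\in\mathcal P_n$ with $\operatorname{osc}P:=\max_{\mathcal X}P-\min_{\mathcal X}P\ge\sqrt\sigma$,*
$$\int\Psi(x,P(x))\big(W(P(x))-\omega_n\big)\,dx\to0.$$

*Proof.* Since $|W-\omega_n|\le1$, uniform approximation allows us to assume that $\Psi$ is $C^1$ with compact support. Some partial derivative of $P$, say $\partial_1P$, has uniform norm at least $\sqrt\sigma/d$.

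The Remez inequality of Brudnyi and Ganzburg (1973) states that $\|Q\|_\infty\le(4d/|E|)^N\sup_E|Q|$ for $Q\in\mathcal P_n$ and $E\subset\mathcal X$ of positive measure. Hence $E=\{|\partial_1P|\le\sigma^{3/4}\}$ satisfies
$$|E|\le4d\,(d\sigma^{1/4})^{1/N}\to0,$$
because $N=o(\log n)$.

Fix $x_2,\dots,x_d$. Up to finitely many points, the complement of $E$ on this line splits into at most $3N$ intervals on which both $P$ and $\partial_1P$ are monotone. On each of them, $\psi=\Psi(x,P(x))$ has supremum norm and total variation bounded in terms of $\Psi$ alone. Also, $1/\partial_1P$ is monotone and bounded by $\sigma^{-3/4}$ in absolute value. Integration by parts and (4) give
$$\Big|\int\psi\,(W(P)-\omega_n)\,dx_1\Big|=\Big|\int\frac{\psi}{\partial_1P}\,d(B\circ P)\Big|\lesssim\sigma^{1/4}.$$
The whole integral is thus $O(|E|+N\sigma^{1/4})=o(1)$. ∎

**Proof of Theorem 1.** Comparing with $g=0$ in (2) gives $\|g\|_{\mathcal K}\le n^{A/2}$ at the minimizer. By the reproducing property, every $N$th derivative of $g$ in a unit direction is bounded by $\|g\|_{\mathcal K}h^{-N}\sqrt{(2N)!/N!}$. So every $f=g+b_0$ with $\|g\|_{\mathcal K}\le n^{A/2}$ has a Taylor polynomial $P_f\in\mathcal P_n$ with
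$$\|f-P_f\|_\infty\le n^{A/2}\frac{(2\sqrt d/h)^N}{\sqrt{N!}}\le\frac1n$$
for large $n$, since $\log N!\sim\log n\sqrt{\log\log n}$. It follows that $|U_z(f)-U_z(P_f)|\le(n\sigma^2)^{-1}\to0$.

Call $f$ *flat* if $\operatorname{osc}P_f<\sqrt\sigma$. Suppose that $\Delta\to0$, which is automatic in (i), and write $\omega=\omega(\kappa)$. Lemmas 2 and 3 give, uniformly over these functions $f$,
$$U_z(f)\le p_Y(f(0))+o_{\mathbb P}(1)\ \text{ if $f$ is flat},\qquad U_z(f)=\omega I(f)+o_{\mathbb P}(1)\ \text{ otherwise}.\tag{5}$$

The estimator maximizes $U_z(g+b_0)-\lambda\|g\|_{\mathcal K}^2/(\sigma^2Z)$. We compare it with two competitors. The first is the constant equal to the grid point nearest to a maximizer of $p_Y$. It has no penalty, and its score tends to $\max p_Y$. The second is a fixed nonconstant $g\in\mathcal H_{\mathcal K}$. Its penalty is $O(\lambda_n/\sigma^3)=o(1)$, and its score tends to $\omega I(g)$. As $\mathcal H_{\mathcal K}$ is dense in $C(\mathcal X)$ (Steinwart, 2001), we obtain
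$$U_z(f_{z,\lambda})\ge\max\{\max p_Y,\ \omega I^*\}-o_{\mathbb P}(1).\tag{6}$$

If $\kappa<\kappa^*$, then $\omega I^*>\max p_Y$. By (5) and (6), the estimator is flat with probability tending to zero, and $I(f_{z,\lambda})\to I^*$ in probability. For each $\eta>0$, the difference $p_{\varepsilon|x}(0)-p_{\varepsilon|x}(t)$ has a positive lower bound on $\mathcal X\times\{|t|\ge\eta\}$. This proves (i).

If $\kappa>\kappa^*$, then $\omega I^*<\max p_Y$. Now the estimator is flat with probability tending to one, and $p_Y(f_{z,\lambda}(0))\to\max p_Y$ in probability. Since $p_Y$ is continuous and vanishes at infinity, (ii) follows.

For fixed $\Delta$, we use $G_\Delta$ in place of $G$ and put $\pi_k=\mathbb P(\tilde Y=k\Delta)$. The score of the constant $k\Delta$ tends to $\pi_k/\Delta$. Functions that are not flat have score $o_{\mathbb P}(1)$, because $\omega_n\to0$. So the estimator is flat with probability tending to one. As $W\to0$ uniformly at any positive distance from the grid, the estimator lies within $o_{\mathbb P}(1)$ of some $k\Delta$. Its score is then at most $\pi_k/\Delta+o_{\mathbb P}(1)$, so $k$ maximizes $\pi_k$ with probability tending to one. ∎

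**Proof of Theorem 2.** Write $\omega=\omega(\kappa)$. We prove two claims.

(a) If $f_n\in\mathcal H$ and $f_n\to f$ uniformly along a subsequence, then $\limsup U_n(f_n)\le J_\kappa(f)$ along it.

(b) $\liminf_n\sup_{\mathcal H}U_n\ge\sup_{\mathcal H}J_\kappa$.

By these claims, every limit point of a sequence with $U_n(f_n)\ge\sup_{\mathcal H}U_n-o(1)$ maximizes $J_\kappa$. Lemma 2 gives $U_n(f_z)\ge\sup_{\mathcal H}U_n-o_{\mathbb P}(1)$, so the theorem follows from the compactness of $\mathcal H$.

*Proof of (a).* Pass to a subsequence realizing the upper limit on which $W(f_n)\to w$ weakly-$*$ in $L^\infty$. Then $0\le w\le1$ and $U_n(f_n)\to\int G(x,f(x))w(x)\,dx$. This settles (H). In the other two cases, (4) gives
$$(W(f_n)-\omega_n)\nabla f_n=\nabla(B\circ f_n)\to0\quad\text{in distributions}.\tag{7}$$

On (S), Rellich's theorem gives $\nabla f_n\to\nabla f$ in $L^2$. Thus $(w-\omega)\nabla f=0$, and $w=\omega$ almost everywhere on $\{\nabla f\ne0\}$.

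On (L), (7) shows that $(1-W(f_n))f_n'\to(1-\omega)f'$ in distributions. Passing to the limit in $\pm(1-W(f_n))f_n'\le R(1-W(f_n))$ gives $(1-\omega)|f'|\le R(1-w)$.

In both cases $w\le1-(1-\omega)\phi_f$, as required.

*Proof of (b) for (H) and (L).* Extend $f$ by constants outside $[0,1]$, mollify it, and multiply it by a number slightly less than one. This changes $J_\kappa(f)$ arbitrarily little. So we may assume that $f$ is smooth and satisfies both constraints with constants strictly less than $M$ and $R$.

For $0<a\le1$, define the staircase
$$S(u,a)=\lfloor u\rfloor+\min\{1,(u-\lfloor u\rfloor)/a\}.$$
It is continuous and piecewise smooth, and both of its partial derivatives are bounded by $1/a$ in absolute value. Given a Lipschitz function $a:[0,1]\to(0,1]$, put
$$f_{n,t}(x)=\Delta\,S\big(f(x)/\Delta+t,\ a(x)\big),\qquad 0\le t\le1.$$
Then $\|f_{n,t}-f\|_\infty\le2\Delta$. For uniformly distributed $t$, the value $f_{n,t}(x)$ is a grid point with probability $1-a(x)$ and is otherwise uniform modulo $\Delta$. Therefore
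$$\int_0^1U_n(f_{n,t})\,dt\to\int G(x,f(x))[1-(1-\omega)a(x)]\,dx.\tag{8}$$

On (H), take $a\equiv\eta$. The difference $f_{n,t}-f$ has a bounded Lipschitz constant, so its $\beta$-Hölder seminorm is $O(\Delta^{1-\beta})$. On (L), take $a=|f'|/R+\eta$, with $\eta$ so small that $a\le1$. Then
$$|f_{n,t}'|\le|f'|/a+O(\Delta)\le R(1-\eta)+O(\Delta).$$
In both cases all the $f_{n,t}$ belong to $\mathcal H$ for large $n$. Letting $\eta\to0$ in (8) proves (b).

*Proof of (b) for (S).* By scaling, we may assume $\|f\|_{H^m}<R$. Let $E=\{\nabla f=0\}$. The gradient of a Sobolev function vanishes almost everywhere on its zero set. Hence $\nabla^jf=0$ almost everywhere on $E$ for $1\le j\le m$.

Fix small $\eta,\tau>0$. Choose an open set $O\subset(0,1)^d$ containing $E\cap(0,1)^d$ with $\int_O|\nabla^mf|^2\le\tau$. By the Lebesgue density and Vitali covering theorems, there are finitely many disjoint balls $\Omega_i\subset O$, of radii $\ell_i$, that cover $E$ up to measure $\eta$ and satisfy $|\Omega_i\cap E|\ge|\Omega_i|/2$.

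Let $c_i$ be the mean of $f$ on $\Omega_i$. Poincaré's inequality holds for functions of mean zero and for functions vanishing on half of a ball. Repeated use of it gives
$$\|\nabla^j(f-c_i)\|_{L^2(\Omega_i)}\le C\ell_i^{m-j}\|\nabla^mf\|_{L^2(\Omega_i)},\qquad0\le j\le m.$$
Let $\chi_i$ be rescalings of one smooth cutoff, supported in $\Omega_i$ and equal to one on the concentric ball $\Omega_i'$ of radius $(1-\eta)\ell_i$. By the Leibniz rule, $g=f-\sum_i\chi_i(f-c_i)$ satisfies $\|g-f\|_{H^m}^2\le C_\eta\tau$. In particular, $\|g\|_{H^m}<R$ for small $\tau$.

Let $c_{i,n}$ be a grid point nearest to $c_i$, and put
$$f_{n,t}=g+\sum_i\chi_i(c_{i,n}-c_i)+t\Delta\Big(1-\sum_i\chi_i\Big),\qquad0\le t\le1.$$
These functions tend to $g$ in $H^m$ uniformly in $t$, so they eventually lie in $\mathcal H$. On each $\Omega_i'$ we have $W(f_{n,t})=1$. Outside $\bigcup\Omega_i$, the average of $W(f_{n,t})$ over $t$ is $\omega_n$. The remaining annuli have total measure at most $d\eta$. Averaging over $t$ yields
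$$\liminf_n\sup_{\mathcal H}U_n\ge J_\kappa(f)-(d+1)\eta\|G\|_\infty-\mu(\|g-f\|_\infty),$$
with $\mu$ as in Lemma 2. Since $H^m$ embeds in $C(\mathcal X)$, letting $\tau\to0$ and then $\eta\to0$ proves (b). ∎

**Proof of Theorem 3.** If $f^*$ is the only maximizer of $J_\kappa$, Theorem 2 gives consistency. If it is not a maximizer, claims (a) and (b) and Lemma 2 show that $f_z$ avoids a fixed neighborhood of $f^*$ with probability tending to one. This is failure, because the uniform and $L^2$ topologies agree on the compact set $\mathcal H$.

On (H), $J_\kappa=I$, which gives (i). On (L), as $t\downarrow0$,
$$J_\kappa((1-t)f^*)-J_\kappa(f^*)=\frac{t(1-\omega)}R\int G(x,f^*(x))\,|(f^*)'(x)|\,dx+o(t).$$
This is positive for small $t$ when $\kappa>0$, which gives (ii).

On (S), write $J_\kappa=\omega I+(1-\omega)F$, where $F(f)=\int_{\{f'=0\}}G(x,f(x))\,dx$. Note that $F(f^*)=0$. Let
$$\Lambda=\inf\Big\{\frac{I^*-I(f)}{F(f)}:f\in\mathcal H,\ F(f)>0\Big\}.$$
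The constant $\int f^*dx$ belongs to $\mathcal H$ and is a value of $f^*$, so it has $F>0$. Hence $\Lambda<\infty$. The function $f^*$ is the only maximizer of $J_\kappa$ if $\omega>1/(1+\Lambda)$, and it is not a maximizer if $\omega<1/(1+\Lambda)$. It remains to show that $\Lambda=0$ exactly when the derivatives have a common zero.

If $\Lambda=0$, there are $f_k\in\mathcal H$ with $F(f_k)>0$ and $I(f_k)\to I^*$. Since $\mathcal H$ is compact in $C^{m-1}$, we have $f_k\to f^*$ in $C^{m-1}$. The derivatives of $f_k$ of orders $1,\dots,m-1$ vanish almost everywhere on $\{f_k'=0\}$, which has positive measure. So they have a common zero $x_k$. Any limit point of $(x_k)$ is a common zero for $f^*$.

Conversely, let $x_0$ be a common zero. Take rescaled smooth cutoffs $\chi_\ell$ equal to one for $|x-x_0|\le\ell$ and to zero for $|x-x_0|\ge2\ell$. Put $f_\ell=f^*-\chi_\ell(f^*-f^*(x_0))$. Taylor's formula at $x_0$ and the Leibniz rule give
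$$\|f_\ell-f^*\|_{H^m}^2\le C\int_{[0,1]\cap\{|x-x_0|\le2\ell\}}|(f^*)^{(m)}|^2dx\to0.$$
For small $\ell$ we therefore have $f_\ell\in\mathcal H$ and $F(f_\ell)\ge c\ell$, while $I^*-I(f_\ell)=o(\ell)$. Hence $\Lambda=0$. ∎

**Proof of Theorem 4.** Let $M=\sup_{f\in\mathcal H}\|f\|_\infty$. It suffices to consider large $n$. Put
$$k_\sigma(t)=\frac{e^{-t^2/\sigma^2}}{\sqrt\pi\sigma},\qquad g_f=k_\sigma(\tilde y-f(x))-k_\sigma(\tilde y-f^*(x)).$$
Let $D(f)$ and $D_z(f)$ be the population and empirical means of $g_f$. The estimator maximizes $D_z$.

First, we bound the sampling error. For fixed $\epsilon\in(0,1)$, apply Lemma 1 to the two classes
$$\{\pm(g_f-\mathbb Eg_f)+2\epsilon\|f-f^*\|^2:f\in\mathcal H\}.$$
The function $k_\sigma$ is bounded by $\sigma^{-1}$ and is $\sigma^{-2}$-Lipschitz. The additive constants lie in an interval of length $O(\sigma^{-1})$ and can be covered separately. Thus the lemma applies with $B_0\lesssim\sigma^{-1}$, $c\lesssim\sigma^{-4}/\epsilon$ and $a\lesssim\sigma^{-2s}$. Since $(n\sigma^4)^{-1}\le(n\sigma^4)^{-2/(2+s)}=e_n$, with probability at least $1-\delta$,
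$$|D_z(f)-D(f)|\le\epsilon\|f-f^*\|^2+C_\epsilon e_n\log(2/\delta)\quad\text{for all }f\in\mathcal H.\tag{9}$$

Second, we expand the population criterion. Let $p_\Delta$ be the convolution of $p$ with the uniform density on $[-\Delta/2,\Delta/2]$, so that $|\widehat{p_\Delta}|\le\hat p$. Put $\xi_j=2\pi j/\Delta$. When $f^*(x)=v$, Poisson summation and Fourier inversion give
$$\begin{aligned}
\mathbb E[k_\sigma(\tilde Y-u)\mid X=x]&=\Delta\sum_kp_\Delta(k\Delta-v)k_\sigma(k\Delta-u)\\
&=\sum_{j\in\mathbb Z}\frac{e^{-i\xi_ju}}{2\pi}\int\widehat{p_\Delta}(\xi)e^{i\xi(u-v)}e^{-\sigma^2(\xi-\xi_j)^2/4}\,d\xi.
\end{aligned}$$
Denote the term $j=0$ by $\Phi(u-v)$ and the sum of the other terms by $T(u,v)$.

We treat $\Phi$ by the Fourier argument of Fan et al. (2016) and Jing and Yang (2021). By dominated convergence, $\Phi(0)-\Phi(t)$ differs by $o(1)t^2$, uniformly in $t$, from $\frac1{2\pi}\int\hat p(\xi)(1-\cos\xi t)\,d\xi$. As $\hat p>0$, there are $c_1,c_2>0$ with
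$$c_1t^2\le\Phi(0)-\Phi(t)\le c_2t^2\qquad(|t|\le2M).\tag{10}$$

For $T$, note that differentiation in $u$ multiplies the $j$th integrand by $i(\xi-\xi_j)$. The points $\sigma\xi_j/2$ are at least $\pi$ apart, so
$$\sum_j(1+|\xi-\xi_j|)e^{-\sigma^2(\xi-\xi_j)^2/4}\lesssim\sigma^{-1}.$$
By Assumption 3, the frequencies $|\xi|>\sigma^{-1/2}$ therefore contribute $O(n^{-2})$ to $T$ and $\partial_uT$. For $|\xi|\le\sigma^{-1/2}$ and $j\neq0$, we have $|\xi-\xi_j|\le2|\xi_j|$ and
$$e^{-\sigma^2(\xi-\xi_j)^2/4}=q^{j^2}e^{\pi j\sigma\xi/\kappa_n-\sigma^2\xi^2/4}\le q^{j^2}e^{\pi|j|\sqrt\sigma/\kappa_n}.\tag{11}$$
If $\kappa_n<\sqrt\sigma$, the last expression is at most $e^{-6j^2/\kappa_n^2}$, and these frequencies also contribute $O(n^{-2})$. Otherwise it is at most $q^{j^2}e^{\pi|j|}$, with $q\le e^{-\pi^2}$. In both cases,
$$|T|\lesssim q+n^{-2},\qquad|\partial_uT|\lesssim q/\Delta+n^{-2}.$$
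Together with (10), this gives
$$D(f)\le-c_1\|f-f^*\|^2+C\min\Big\{q,\ \frac q\Delta\|f-f^*\|\Big\}+O(n^{-2}).\tag{12}$$
The right side is at most $-\frac{c_1}2\|f-f^*\|^2+C'r_n+O(n^{-2})$. Since $D_z(f_z)\ge0$, inequality (9) with $\epsilon\le c_1/4$ proves (i).

Last, we prove (ii). Here $q\ge r_n\ge e_n\ge n^{-1}$ for large $n$, so $\sqrt\sigma/\kappa_n\to0$. Also $q\to0$. The Gaussian factor in (11) is thus $q(1+o(1))$ for $j=\pm1$, and the other terms are of lower order. Uniformly in $u$ and $v$,
$$\begin{aligned}
T(u,v)&=2q\,p(u-v)\cos(2\pi u/\Delta)+o(q),\\
\partial_uT(u,v)&=-\frac{4\pi q}\Delta\,p(u-v)\sin(2\pi u/\Delta)+o(q/\Delta).
\end{aligned}\tag{13}$$
By (i), by (9) with arbitrarily small $\epsilon$, and because $e_n=o(r_n)$, every deterministic $f^\circ\in\mathcal H$ with $\|f^\circ-f^*\|^2=O(r_n)$ satisfies
$$D(f_z)\ge D(f^\circ)-o_{\mathbb P}(r_n).\tag{14}$$
Fix $\eta>0$ with $c_2\eta^2\le p(0)/2$, and then a large constant $L\ge1$. We choose $f^*=f_n^*$ according to two cases.

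*Case $q\ge L\Delta^2$.* Here $r_n=q$. Take $f^*(x)=ax$ with $a=\eta\sqrt q$, and $f^\circ=0$. An affine $f$ with $\|f-f^*\|\le a/8$ has slope at least $a/2$ and satisfies $\|f-f^*\|_\infty=o(1)$. For such $f$, including $f^*$ itself,
$$\Big|\int_0^1\cos(2\pi f/\Delta)\,dx\Big|\le\frac{2\Delta}{\pi a}\le\frac2{\pi\eta\sqrt L}.$$
If $L$ is large enough, (13) gives $|\int T(f,f^*)\,dx|\le qp(0)/4$, and hence $D(f)\le qp(0)/2$. On the other hand,
$$D(0)\ge-c_2a^2+2qp(0)-qp(0)/4-o(q)\ge qp(0).$$
By (14), $\|f_z-f^*\|>a/8$ with probability tending to one.

*Case $q<L\Delta^2$.* Here $r_n$ is of order $q^2/\Delta^2$. Take the constants $f^*=\Delta/4$ and $f^\circ=\Delta/4-t$, where $t=\eta'q/\Delta$ and $\eta'=\min\{1/(8L),\,p(0)/c_2\}$. Then $t\le\Delta/8$. By (13), $\partial_uT(u,\Delta/4)\le-8p(0)q/\Delta$ for $u\in[\Delta/8,\Delta/4]$. Therefore
$$D(f^\circ)\ge8p(0)qt/\Delta-c_2t^2\ge7p(0)\eta'q^2/\Delta^2.$$
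Combining (12) and (14) gives $\|f_z-f^*\|\ge c\,q/\Delta$ with probability tending to one. ∎

**Remark 1.** The inconsistency can be removed by jittering, a device used for discrete responses by Machado and Santos Silva (2005). Add independent uniform variables on $[-\Delta/2,\Delta/2]$ to the $\tilde y_i$. The new joint density is the cellwise average of $G$, which tends to $G$ uniformly if $\Delta\to0$. With $Z$ replaced by $\sqrt\pi\sigma$, the proof of Lemma 2 then gives $\sup|U_z-I|\to0$ in probability. Thus, under Assumptions 1 and 2 with $f^*\in\mathcal H$, model (1) is consistent for every behavior of $\Delta/\sigma$.

## 4. Examples

The following examples are deduced from the theorems; they are not simulations.

**Example 1.** Let $X\sim U(0,1)$ and $f^*(x)=2x$, with standard Cauchy noise. Then $I^*=1/\pi$, and $p_Y(y)=\frac1{2\pi}[\arctan y-\arctan(y-2)]$ has its maximum $1/4$ at $y=1$. Thus $\omega(\kappa^*)=\pi/4$ and $\kappa^*\approx2.225$. By Theorem 1, model (2) learns $2x$ when $\Delta=2.2\sigma$, and it converges to the constant $1$ when $\Delta=2.3\sigma$.

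**Example 2.** The three test functions of Jing and Yang (2021) are a damped cosine, a line with a Gaussian bump, and $\sin(x)/x$. Each is analytic and nonconstant and has an interior extremum. After rescaling the domain to $[0,1]$, Theorem 3 applies with the noises used there. On any $H^2$ ball containing the function in its interior, MCCR fails at every $\kappa>0$. On any space (H) containing it, MCCR is consistent whenever $\Delta\to0$.

## 5. Conclusion

With a tending-to-zero scale parameter, MCCR is sensitive to rounding through the ratio $\Delta/\sigma$, however small $\Delta$ itself is. Gaussian kernel MCCR collapses to a marginal mode of the response above an explicit threshold. On Lipschitz and Sobolev balls, rounding introduces a gradient penalty, while on the Hölder balls (H) it has no limiting effect. For smooth noises, the added error decays at least as fast as $e^{-\pi^2\sigma^2/\Delta^2}$, which is about $5\times10^{-5}$ already at $\sigma=\Delta$. Keeping $\sigma$ above an explicit multiple of $\Delta\sqrt{\log n}$ preserves the rate of Jing and Yang (2021). These results concern global minimizers and large samples, and the behavior of model (2) exactly at the threshold is not determined here.
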